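# Necessary and sufficient positivity for regimes with limited resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals compete for a scarce treatment, the observed data form a single cluster whose treatments may depend on each other in any way. Sarvet, Laurendeau and Stensrud (2024) showed that the plug-in g-formula is consistent in this setting if covariates are discrete and treatment frequencies converge to positive limits. We replace this sufficient condition by an exact one, for arbitrary covariates and without smoothness assumptions. Consistent weights for the g-formula exist if and only if most strata remain well populated after any rare subgroup is discarded. When this condition fails, no estimator that is monotone in the outcomes is consistent for all outcome laws. If covariates are discrete or treatments are weakly dependent, no estimator of any kind is. For discrete covariates the condition says only that cell counts diverge, and with finitely many cells the unweighted plug-in attains the minimax rate under every allocation mechanism. For continuous covariates and an unknown mechanism, convergence of frequencies to positive limits does not suffice for any estimator, and we determine which sets of limits do. The results extend to large-cluster and optimal regimes.

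## 1. Introduction

Positivity has a familiar role in causal inference from independent and identically distributed (iid) data. If each treatment that a regime assigns has positive probability given the covariates, then the g-formula (Robins, 1986) is well defined, and with bounded outcomes it can be estimated consistently. One condition thus serves both identification and estimation.

The two tasks separate when resources are limited. Whether a patient receives an intensive care bed depends on the other patients, so a positive probability of treatment need not produce many treated patients of each type in the cluster that is observed. Sarvet, Laurendeau and Stensrud (2024), hereafter SLS, developed a theory of dynamic regimes for such data, going beyond the iid formulation of Luedtke and van der Laan (2016). They identify counterfactual parameters by cluster g-formulae. Their consistency theorem (SLS, Theorem 3) states that these formulae can be recovered from one large cluster under *strong positivity*: the empirical treatment frequencies in each covariate stratum converge to positive limits. This excludes supplies that grow more slowly than the cluster and allocation practices that never settle. It also concerns discrete covariates, with the continuous case left to a footnote.

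Several literatures bear on what the right condition is. A sample mean is consistent when its random sample size diverges, and its risk is governed by the expected reciprocal of that size; see Shin et al. (2019). Our discrete result builds on these facts. For iid data, Stone (1977) characterized when a *given* sequence of probability weights is universally consistent, and Dombry et al. (2023) extended his result to conditional distributions. We adapt Stone's argument, but ask when good weights *exist*. Hanneke (2021) asked such an existence question for prediction along a general stochastic process, and showed that no single inductive rule succeeds whenever success is possible. His criterion concerns the future of the observed process, rather than a counterfactual allocation. Robins and Ritov (1997) proved that uniform consistency is impossible with continuous covariates and unknown propensities; see also Aronow et al. (2021). Chen et al. (2020) studied worst-case error under a known dependent sampling scheme. Our impossibility results concern the weaker requirement of consistency at each fixed outcome law.

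We introduce *robust positivity* and prove that it is necessary and sufficient for the existence of a consistent weighted g-formula, for any covariate space and any dependence among treatments (Theorem 1). To our knowledge, no such characterization was previously available. The condition is necessary for all estimators when covariates are discrete or treatments are weakly dependent (Theorem 2). In the setting of SLS, this turns their theorem into an equivalence with an optimal rate (Theorem 3). We then show that their theorem has no direct extension to continuous covariates (Proposition 2), and give an exact replacement for unknown allocation mechanisms (Theorem 4). Proofs are in Appendix A.

## 2. Cluster regimes and their estimators

### 2.1. Data structure

In a cluster of size $n$ we observe covariates $L_i\in\mathcal L$, treatments $A_i\in\{0,1\}$ and outcomes $Y_i\in\mathcal Y$. The space $\mathcal L$ is standard Borel, $\mathcal Y$ is Polish, and all sets and functions are measurable. Put $B_i=(A_i,L_i)\in\mathcal B=\{0,1\}\times\mathcal L$. Bold symbols such as $\mathbf B_n$ collect the whole cluster. For $S\subseteq\mathcal B$ and a subgroup $E\subseteq\mathcal L$, write

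$$\mathbb B_n(S)=\#\{i\le n:B_i\in S\},\qquad S\setminus E=\{(a,l)\in S:l\notin E\}.$$

The *cells* of a partition $\mathcal P$ of $\mathcal L$ are the sets $c=\{a\}\times C$ with $a\in\{0,1\}$ and $C\in\mathcal P$.

### 2.2. Structural conditions

We assume throughout that there are a law $Q_L$ and a kernel $Q_Y$, neither depending on $n$, with the following properties.

- *M1.* **Independent covariates:** $L_1,\dots,L_n$ are iid with law $Q_L$.
- *M2.* **Conditionally independent outcomes:** Given $\mathbf B_n$, the outcomes are independent and $Y_i\sim Q_Y(\cdot\mid B_i)$.

These are the properties on which the consistency proof of SLS relies. We assume them directly, because M2 does not follow from an individual-level exchangeability condition (Appendix B.2).

A *design* is the sequence of laws of $\mathbf B_1,\mathbf B_2,\dots$. It is restricted only by M1. Each treatment may depend on all covariates and on the other treatments, and the mechanism may change arbitrarily with $n$.

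### 2.3. Estimands

Fix a target cluster size $m$ and a cluster regime $G$, which maps $m$ covariate values and an independent randomizer to $m$ treatments. Any resource constraint is part of $G$. Given a law $Q$ and a kernel $K$, draw $m$ iid covariates from $Q$, assign treatments by $G$, and draw outcomes independently from $K$. Let $\Psi_h(Q,K)$ be the expectation of a function $h$ of the resulting cluster. Our estimand is the g-formula

$$\Psi_h=\Psi_h(Q_L,Q_Y).$$

We call $h$ *admissible* if it is bounded, and continuous in the outcomes when treatments and covariates are fixed. With finite supports every $h$ is admissible, and $\Psi_h$ covers both the compositional and the individual-level parameters identified by SLS.

Let $\nu$ be the law of the assigned treatment and the covariate of a uniformly chosen member of the target cluster. Let $\lambda$ be the product of counting measure on $\{0,1\}$ with $Q_L$. The covariate marginal of $\nu$ is $Q_L$, so $\nu\le\lambda$. For outcomes in $[0,1]$, the *value* of $G$ is the expected cluster-average outcome,

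$$\Psi=\int\mu\,d\nu,\qquad \mu(b)=\int y\,Q_Y(dy\mid b).$$

### 2.4. Estimators

Let $\tilde Q_L$ be the empirical law of the covariates, and let $\tilde\nu$ be $\nu$ computed from $\tilde Q_L$ in place of $Q_L$. Identify $\mathcal L$ with a Borel subset of $[0,1)$, and let $\mathcal P_k$ be its partition by dyadic intervals of length $2^{-k}$. Put $K_n=\max\{1,\lfloor\frac14\log_2n\rfloor\}$.

**Definition 1 (Weighted plug-in estimators).** Choose a level $k\le K_n$ and weights $w_i\ge0$, all functions of $\mathbf B_n$, so that the weights in each cell of $\mathcal P_k$ sum to one or to zero. For $b$ in a cell $c$ of the first kind, let $\tilde Q_Y(\cdot\mid b)$ put mass $w_i$ on $Y_i$ for each $i$ with $B_i\in c$. In the other cells, let it be a fixed point mass. The estimator is $\tilde\Psi_h=\Psi_h(\tilde Q_L,\tilde Q_Y)$.

For countable $\mathcal L$, the *saturated* plug-in instead uses the partition into singletons and equal weights within each nonempty cell. This is the estimator of SLS.

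**Definition 2.** An estimator $T_n(\mathbf B_n,\mathbf Y_n)$ of the value is *universally consistent* under a design if $T_n\to\Psi$ in probability for every kernel $Q_Y$ with binary outcomes. It is *monotone* if it is nondecreasing in each $Y_i$.

Stratification, matching and inverse probability weighting give monotone estimators, as do medians of such estimators. Unless we say otherwise, an estimator may use full knowledge of the design.

## 3. Characterizing consistent estimation

### 3.1. Positivity conditions

A *propensity function* is a map $q:\mathcal B\to[0,1]$ with $q(0,l)+q(1,l)=1$. Write $\rho_q(S)=\int_Sq\,d\lambda$. The condition of SLS, stated for general covariates, is as follows.

- *C1.* **Strong positivity:** There is a possibly random propensity function $\bar q$, with $\nu\{\bar q=0\}=0$ almost surely, such that $\mathbb B_n(S)/n\to\rho_{\bar q}(S)$ in probability for every $S$.

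For a finite partition $\mathcal P$, an integer $r\ge1$ and $\delta>0$, define the *deficiency*

$$D_n(\mathcal P,r,\delta)=\sup_{E:\,Q_L(E)\le\delta}\ \sum_c\nu(c)\,\mathbb P\{\mathbb B_n(c\setminus E)<r\},$$

where the sum runs over the cells of $\mathcal P$.

- *P.* **Robust positivity:** For every $\varepsilon>0$ there is a $\delta>0$ such that $\limsup_nD_n(\mathcal P,r,\delta)\le\varepsilon$ for every finite partition $\mathcal P$ and every $r$.
- *P0.* **Setwise robust positivity:** For every $\varepsilon>0$ there is a $\delta>0$ such that, for every $U\subseteq\mathcal B$ and every $r$,
$$\limsup_n\ \sup_{Q_L(E)\le\delta}\ \nu(U)\,\mathbb P\{\mathbb B_n(U\setminus E)<r\}\le\varepsilon.$$

One of our results also uses a restriction on the dependence among treatments.

- *W.* **Weak dependence:** There is an $M<\infty$ such that $\operatorname{Var}\mathbb B_n(S)\le M\,\mathbb E\,\mathbb B_n(S)$ for all $n$ and $S$.

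### 3.2. Remarks on conditions

To interpret P, suppose that the records of a rare subgroup $E$ are lost. The deficiency is the expected share of the target cluster that then falls in a cell with fewer than $r$ records. Condition P asks that this share be small. It does not ask that frequencies converge, or that counts grow at any particular rate. The subgroup matters because, without smoothness, records that all come from a rare subgroup need not represent the rest of their cell.

**Proposition 1.** *Each of the following implies P.*

*(a) Condition C1 holds.*

*(b) For $a=0,1$ there is a random set $I_n^a$ of individuals, independent of $\mathbf L_n$, who all receive treatment $a$, and $|I_n^a|\to\infty$ in probability.*

Part (b) places no restriction on the other individuals. It covers a lottery for $\lfloor\log\log n\rfloor$ treatment units, under which C1 fails for every regime that treats with positive probability.

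Condition W holds under complete randomization. It also holds when the cluster consists of fixed, independent sub-clusters of size at most $M$, because $\mathbb B_n(S)$ is then a sum of independent variables in $[0,M]$.

### 3.3. Consistency results

**Theorem 1 (Characterization).** *For any design and any regime $G$, the following are equivalent.*

*(i) Condition P holds.*

*(ii) There is a single choice of levels and weights such that $\tilde\Psi_h\to\Psi_h$ in probability for every outcome space, every $Q_Y$ and every admissible $h$.*

*(iii) There is a monotone, universally consistent estimator of the value.*

Thus, if the mean of a binary outcome can be recovered by any monotone method, every admissible parameter can be recovered by the g-formula. The weights in (ii) are constructed from the design in $n$ rounds. Each round selects, within each cell, the individuals whose covariate values have so far received the least expected weight.

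**Theorem 2 (Arbitrary estimators).** *If a universally consistent estimator of the value exists, then P0 holds. If $\mathcal L$ is countable or W holds, then P0 implies P. In these two cases, (i)–(iii) are therefore equivalent to the existence of any universally consistent estimator of the value.*

Outside these cases, monotonicity cannot in general be removed from (iii). Appendix B.1 gives a design that violates P but admits a consistent estimator with negative weights.

### 3.4. Discrete covariates

With discrete covariates, neither special weights nor knowledge of the design is needed.

**Theorem 3.** *Let $\mathcal L$ be countable and put $\mathcal S=\{b:\nu(b)>0\}$. The following are equivalent.*

*(i) $\mathbb B_n(b)\to\infty$ in probability for every $b\in\mathcal S$.*

*(ii) The saturated plug-in is consistent for every $Q_Y$ and every admissible $h$.*

*(iii) Some estimator of the value is universally consistent.*

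*If $\mathcal L$ is finite, put $\tau_n=\max_{b\in\mathcal S}\mathbb E[\{1+\mathbb B_n(b)\}^{-1}]$. For every design, every $n$ and every $h$ with values in $[0,1]$, the saturated plug-in satisfies*

$$\mathbb E(\tilde\Psi_h-\Psi_h)^2\le16\,|\mathcal L|\,m^2\,\tau_n.$$

*With binary outcomes, every estimator of the value satisfies*

$$\sup_{Q_Y}\mathbb E(T_n-\Psi)^2\ge\frac{\tau_n}{12}\,\min_{b\in\mathcal S}\nu(b)^2.$$

Condition C1 implies (i), so Theorem 3 recovers the consistency theorem of SLS. It also shows that their estimator succeeds whenever any estimator does.

## 4. Inference under unknown designs

### 4.1. Why strong positivity is not enough for continuous covariates

In an observational study, one estimator must work under all plausible designs. By Proposition 1 and Theorem 1, each design satisfying C1 has its own consistent estimator. When $Q_L$ is atomless, for example because one covariate is continuously distributed, these designs have no consistent estimator in common.

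**Proposition 2.** *Let $Q_L$ be atomless and let $G$ be any regime.*

*(a) No estimator of the value is universally consistent under every design satisfying C1. This remains true if the treatments are independent and $\bar q$ is nonrandom and bounded away from $0$ and $1$.*

*(b) There is a design with $\liminf_n\mathbb B_n(S)/n>0$ almost surely for every $S$ with $\lambda(S)>0$, under which no estimator of the value is universally consistent.*

Part (b) shows that the excluded subgroup cannot be dropped from P. Even linear growth of the counts on every fixed set is insufficient, and even when the design is known.

### 4.2. An exact condition on the limiting frequencies

Suppose an investigator assumes only that the treatment frequencies approach a nonempty set $\mathcal Q$ of propensity functions. Let $\mathcal D(\mathcal Q)$ be the class of designs with covariate law $Q_L$ such that, for every finite partition,

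$$\inf_{q\in\mathcal Q}\sum_c\big|\mathbb B_n(c)/n-\rho_q(c)\big|\to0\quad\text{in probability}.$$

The frequencies may remain random and need not converge. Consider the following condition on $\mathcal Q$.

- *U.* **Uniform positivity:** $\sup_{q\in\mathcal Q}\nu\{q<t\}\to0$ as $t\downarrow0$.

Under U, choose $t_j>0$ with $\sup_{q\in\mathcal Q}\nu\{q<t_j\}\le1/j$. Let $\tilde k$ be the largest $k\le K_n$ for which the cells of $\mathcal P_k$ satisfy

$$\sum_c\Big(\tilde\nu(c)-\frac{\mathbb B_n(c)}{n\,t_j}\Big)_+\le\frac2j\qquad\text{for all }j\le k.\tag{1}$$

The level $k=1$ always qualifies. Taking the finest level that passes an outcome-free check is in the spirit of the model selection rule of Hanneke (2021).

**Theorem 4 (Unknown designs).** *If U holds, the plug-in with level $\tilde k$ and equal weights within each nonempty cell is consistent for every design in $\mathcal D(\mathcal Q)$, every $Q_Y$ and every admissible $h$. If U fails and $Q_L$ is atomless, no estimator of the value is universally consistent under every design in $\mathcal D(\mathcal Q)$.*

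This estimator uses only the data, the regime and the numbers $t_j$.

## 5. Large-cluster estimands and optimal regimes

Let the outcomes lie in $[0,1]$ and put $\Delta(l)=\mu(1,l)-\mu(0,l)$. Fix a score $\Lambda:\mathcal L\to\mathbb R$ and a proportion $\kappa\in[0,1]$. Let $G_m$ treat the $\lfloor m\kappa\rfloor$ individuals with the highest scores, breaking ties uniformly.

A *threshold rule* is a function $\pi(l)=I\{\Lambda(l)>\omega\}+p\,I\{\Lambda(l)=\omega\}$, with $\omega\in[-\infty,\infty]$ and $p\in[0,1]$. Let $\pi_0$ and $\tilde\pi_0$ be threshold rules with mean $\kappa$ under $Q_L$ and $\tilde Q_L$, respectively. The large-cluster g-formula of SLS is

$$\Psi_0=\int\{\mu(0,l)+\pi_0(l)\Delta(l)\}\,Q_L(dl).$$

It is the value of the regime that treats a single individual with probability $\pi_0(L)$, so Theorems 1–4 apply to it.

**Corollary 1.** *The value of $G_m$ differs from $\Psi_0$ by at most $1/m+1/(2\sqrt m)$. The consistent plug-in estimators of $\Psi_0$ given by Theorems 1, 3 and 4 remain consistent when $\tilde\nu$ is computed from $\tilde\pi_0$ instead of $\pi_0$.*

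SLS additionally assume that the estimated threshold is consistent, which they obtain from continuity conditions on the law of the score. Corollary 1 needs no such assumption.

**Corollary 2.** *Take $\nu=\lambda/2$, and let $\tilde\Delta$ be computed from the kernel $\tilde Q_Y$ of a consistent plug-in constructed in Theorem 1, 3 or 4. In a new cluster, treat the individuals with $\tilde\Delta>0$ in decreasing order of $\tilde\Delta$ until the supply runs out. The gap between the value of this regime and that of the best regime with the same supply tends to zero in probability, uniformly over all target cluster sizes and supplies.*

## 6. Future directions

One case is not characterized here. For uncountable $\mathcal L$ and designs that violate W, the existence of a possibly non-monotone consistent estimator lies between P and P0, and we do not know its exact description. It would also be useful to develop confidence intervals under robust positivity, and to treat longitudinal allocation, where earlier outcomes affect later treatments.

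## References

Aronow, P. M., Robins, J. M., Saarinen, T., Sävje, F. and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.

Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. arXiv:1911.03605.

Dombry, C., Modeste, T. and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

Hanneke, S. (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research* 22.

Luedtke, A. R. and van der Laan, M. J. (2016). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics* 12, 283–303.

Parthasarathy, K. R. (1967). *Probability Measures on Metric Spaces.* Academic Press.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

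Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Sarvet, A. L., Laurendeau, J. D. and Stensrud, M. J. (2024). Optimal regimes with limited resources. arXiv:2403.19842.

Shin, J., Ramdas, A. and Rinaldo, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

## Appendix A. Proofs of main results

We write $Qf=\int f\,dQ$ and $Q_Yg(b)=\int g(y)\,Q_Y(dy\mid b)$. We rescale $h$ to take values in $[0,1]$. We truncate estimators of the value to $[0,1]$, which preserves consistency and monotonicity. Convergence in probability is then equivalent to convergence in mean.

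We use the Efron–Stein inequality in the following form. If changing the $i$th of finitely many independent variables changes a function by at most $a_i$, then the variance of that function is at most $\frac12\sum_ia_i^2$.

### A.1. Preliminary results

Let $\mathbf B^*=(B_1^*,\dots,B_m^*)$ be obtained by resampling $m$ observed covariates with replacement and applying $G$. Given the data, the average of the laws of the $B_j^*$ is $\tilde\nu$. Let $\gamma_n=\sum_c|\tilde\nu(c)-\nu(c)|$, summed over the cells of $\mathcal P_{K_n}$.

**Lemma S1.** *For every $\phi:\mathcal L^m\to[0,1]$, we have $\mathbb E(\tilde Q_L^m\phi-Q_L^m\phi)^2\le m^2/n$. Moreover, $\mathbb E\gamma_n\to0$.*

*Proof.* The resampled indices are distinct except with probability at most $m^2/(2n)$. Given distinct indices, the resampled covariates have law $Q_L^m$. The bias is therefore at most $\min\{1,m^2/(2n)\}$, and its square is at most $m^2/(2n)$. Changing one $L_i$ changes $\tilde Q_L^m\phi$ by at most $m/n$, so the variance is also at most $m^2/(2n)$.

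Now take $\phi$ to be the expected fraction of the cluster that $G$ places in a cell $c$. This gives $\mathbb E|\tilde\nu(c)-\nu(c)|\le m/\sqrt n$, and hence $\mathbb E\gamma_n\le2^{K_n+1}m/\sqrt n\to0$. ∎

**Lemma S2.** *Suppose an estimated kernel satisfies $\mathbb E\int|\tilde Q_Yg-Q_Yg|\,d\tilde\nu\to0$ for every continuous $g:\mathcal Y\to[0,1]$. Then $\Psi_h(\tilde Q_L,\tilde Q_Y)\to\Psi_h$ in mean for every admissible $h$.*

*Proof.* There are continuous $g_s:\mathcal Y\to[0,1]$ such that $d(p,p')=\sum_s2^{-s}|pg_s-p'g_s|$ is a separable metric for weak convergence of laws on $\mathcal Y$ (Parthasarathy, 1967, Chapter II). By hypothesis,

$$d_n^*:=\max_{j\le m}\,d\{\tilde Q_Y(\cdot\mid B_j^*),Q_Y(\cdot\mid B_j^*)\}\to0\quad\text{in probability}.$$

Put $H(\mathbf b,\mathbf p)=\int h(\mathbf b,\mathbf y)\prod_jp_j(dy_j)$. This is continuous in $\mathbf p$, because products of weakly convergent laws converge weakly. Let $\mathbf p(\mathbf b)$ have components $Q_Y(\cdot\mid b_j)$, and define

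$$u_t(\mathbf b)=\sup\Big\{|H(\mathbf b,\mathbf p)-H(\mathbf b,\mathbf p(\mathbf b))|:\ \max_jd(p_j,p_j(\mathbf b))<t\Big\}.$$

The supremum may be taken over a countable dense set, so $u_t$ is measurable. It decreases to zero pointwise as $t\downarrow0$.

The unconditional law of $\mathbf B^*$ is within total variation distance $m^2/(2n)$ of the law of $\mathbf B^G$, the treatments and covariates of the target cluster. Hence

$$\mathbb E|\Psi_h(\tilde Q_L,\tilde Q_Y)-\Psi_h(\tilde Q_L,Q_Y)|\le\mathbb P(d_n^*\ge t)+\mathbb Eu_t(\mathbf B^G)+\frac{m^2}{2n}.$$

Let $n\to\infty$ and then $t\downarrow0$. Finally, $\Psi_h(\tilde Q_L,Q_Y)\to\Psi_h$ by Lemma S1. ∎

Given a partition and weights, let $c_i$ be the cell containing $B_i$ and put $v_i=\nu(c_i)w_i$. The next lemma adapts the argument of Stone (1977).

**Lemma S3.** *Suppose a weighted plug-in has the following properties.*

*(a) Its level $k$ tends to infinity in probability, $\mathbb E\sum_iv_i\to1$, and $\mathbb E\sum_iv_iw_i\to0$.*

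*(b) For each $\varepsilon>0$ there is an $M$ such that $\limsup_n\mathbb E\sum_iv_ie(L_i)\le\varepsilon+M\,Q_Le$ for every $e:\mathcal L\to[0,1]$.*

*Then $\mathbb E\int|\tilde Q_Yg-Q_Yg|\,d\nu\to0$ for every $g:\mathcal Y\to[0,1]$, and $\tilde\Psi_h\to\Psi_h$ in mean for every admissible $h$.*

*Proof.* Put $\phi=Q_Yg$ and $\tilde\phi=\tilde Q_Yg$. Fix $\varepsilon$ and the corresponding $M$. By martingale convergence, there are a level $k_0$ and a function $\phi_0:\mathcal B\to[0,1]$, constant on the cells of $\mathcal P_{k_0}$, such that

$$e(l):=\max_a|\phi(a,l)-\phi_0(a,l)|\quad\text{satisfies}\quad Q_Le\le\frac{\varepsilon}{M+1}.$$

Suppose $k\ge k_0$, and let $b=(a,l)$ lie in a cell $c$ whose weights sum to one. Then

$$|\tilde\phi(b)-\phi(b)|\le\Big|\sum_{B_i\in c}w_i\{g(Y_i)-\phi(B_i)\}\Big|+\sum_{B_i\in c}w_ie(L_i)+e(l).$$

By M2, the first term has conditional mean at most $(\sum_{B_i\in c}w_i^2)^{1/2}$ given $\mathbf B_n$. The cells with zero weight have total $\nu$-mass $1-\sum_iv_i$. Integrating and applying Jensen's inequality gives

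$$\mathbb E\int|\tilde\phi-\phi|\,d\nu\le\mathbb P(k<k_0)+\Big(1-\mathbb E\sum_iv_i\Big)+\Big(\mathbb E\sum_iv_iw_i\Big)^{1/2}+\mathbb E\sum_iv_ie(L_i)+Q_Le.$$

The limit superior is at most $2\varepsilon$, which proves the first claim.

Once $K_n\ge k_0$, the function $|\tilde\phi-\phi_0|$ is constant on the cells of $\mathcal P_{K_n}$ and bounded by one. Therefore

$$\int|\tilde\phi-\phi|\,d\tilde\nu\le\int|\tilde\phi-\phi|\,d\nu+\gamma_n+Q_Le+\tilde Q_Le.$$

The expectation of the right side has limit superior at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma S2 applies. ∎

### A.2. Constructing the weights

**Lemma S4.** *Fix $n$, a finite partition $\mathcal P$ and $r\ge1$. There are weights $w_i\in[0,1/r]$, functions of $\mathbf B_n$, that sum to one in each cell with $\mathbb B_n(c)\ge r$ and vanish elsewhere, such that for all $\delta>0$ and all $e:\mathcal L\to[0,1]$,*

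$$\mathbb E\sum_iv_ie(L_i)\le D_n(\mathcal P,r,\delta)+(1+1/\delta)\,Q_Le.\tag{2}$$

*Proof.* We define nonrandom functions $F_0=0,F_1,\dots,F_n$ on $\mathcal L$. In round $t$, in each cell with at least $r$ individuals, select the $r$ individuals with the smallest $F_{t-1}(L_i)$, breaking ties by index. Let $s_{t,i}\in\{0,1\}$ indicate selection, and consider the measure

$$C\mapsto\frac1{nr}\,\mathbb E\sum_i\nu(c_i)\,s_{t,i}\,I(L_i\in C).$$

It is at most $n^{-1}\sum_i\mathbb P(L_i\in C)=Q_L(C)$, so it has a density $f_t:\mathcal L\to[0,1]$ with respect to $Q_L$. Its total mass is at most $1/n$, because each cell has at most $r$ selected individuals. Put

$$F_t=F_{t-1}+f_t,\qquad w_i=\frac1{nr}\sum_{t=1}^ns_{t,i}.$$

These weights have the stated range and sums, and $\mathbb E\sum_iv_ie(L_i)=Q_L(F_ne)$.

Fix $\delta$ and let $E_t=\{F_{t-1}>1/\delta\}$. Since $Q_LF_{t-1}\le1$, Markov's inequality gives $Q_L(E_t)\le\delta$. In round $t$, a member of $E_t$ is selected from a cell $c$ only if $\mathbb B_n(c\setminus E_t)<r$. Hence

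$$\int_{E_t}f_t\,dQ_L\le\frac1n\sum_c\nu(c)\,\mathbb P\{\mathbb B_n(c\setminus E_t)<r\}\le\frac{D_n(\mathcal P,r,\delta)}n.$$

For fixed $l$, the rounds with $l\notin E_t$ form an initial segment $1,\dots,t'$. Therefore

$$\sum_tf_t(l)\,I(l\notin E_t)=F_{t'}(l)\le F_{t'-1}(l)+1\le1/\delta+1.$$

Split each term of $Q_L(F_ne)=\sum_tQ_L(f_te)$ over $E_t$ and its complement. The last two displays give (2). ∎

### A.3. Proof of Theorem 1

*(i) implies (ii).* Let $\delta_j$ correspond to $\varepsilon=1/j$ in P. Let $k_n$ be the largest $k\le K_n$ such that $D_n(\mathcal P_k,k,\delta_j)\le2/j$ for all $j\le k$. The level $k=1$ always qualifies, and each fixed $k$ qualifies for large $n$. Thus $k_n\to\infty$.

Apply Lemma S4 with the partition $\mathcal P_{k_n}$ and $r=k_n$. Then $\sum_iv_iw_i\le1/k_n$. For each fixed $j$ and all large $n$,

$$0\le1-\mathbb E\sum_iv_i\le D_n(\mathcal P_{k_n},k_n,\delta_j)\le2/j.$$

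This verifies part (a) of Lemma S3, and (2) with $\delta=\delta_j$ verifies part (b).

*(ii) implies (iii).* The plug-in estimator of the value is $\sum_i\tilde\nu(c_i)w_iY_i$ plus a term free of the outcomes, so it is monotone.

*(iii) implies (i).* Let $T_n$ be monotone and universally consistent. For $E\subseteq\mathcal L$, let $T_n^E$ be $T_n$ evaluated at the outcomes $I(L_i\in E)$. It is a function of $\mathbf B_n$. We first show that for each $\eta>0$ there is a $\delta>0$ with

$$\limsup_n\ \sup_{Q_L(E)\le\delta}\mathbb ET_n^E\le\eta.\tag{3}$$

Otherwise there are $n_1<n_2<\cdots$ and sets $E_j$ with $Q_L(E_j)\le\eta2^{-j-1}$ and $\mathbb ET_{n_j}^{E_j}>\eta$. Let $E^*=\bigcup_jE_j$. Monotonicity gives $\mathbb ET_{n_j}^{E^*}>\eta$ for all $j$. But consistency for the outcome $Y=I(L\in E^*)$ gives $\mathbb ET_n^{E^*}\to Q_L(E^*)\le\eta/2$, a contradiction.

Now fix $\mathcal P$ and $r$, and put $R=2r|\mathcal P|$. Given $E$, let $U_n$ be the union of the cells with $\mathbb B_n(c\setminus E)<r$. The sum in the definition of $D_n$ equals $\mathbb E\nu(U_n)$.

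For each fixed union of cells $U$, let $Y_i^U=I(B_i\in U)\zeta_i$, where the $\zeta_i$ are iid fair coins independent of $\mathbf B_n$. This outcome law has value $\nu(U)/2$. On the event $\{U_n=U\}$, at most $R$ individuals lie in $U\setminus E$. Given $\mathbf B_n$, their coins all equal zero with probability at least $2^{-R}$. In that case $Y_i^U\le I(L_i\in E)$ for every $i$, so $T_n(\mathbf B_n,\mathbf Y^U)\le T_n^E$. It follows that

$$\mathbb E\Big[\big(\tfrac12\nu(U)-T_n^E\big)_+\,I(U_n=U)\Big]\le2^R\,\mathbb E\big|T_n(\mathbf B_n,\mathbf Y^U)-\tfrac12\nu(U)\big|.$$

The right side tends to zero and does not involve $E$. Summing over the finitely many $U$ gives $\mathbb E\nu(U_n)\le2\,\mathbb ET_n^E+o(1)$, uniformly in $E$. By (3), $\limsup_nD_n(\mathcal P,r,\delta)\le2\eta$. Since $\delta$ depends on neither $\mathcal P$ nor $r$, condition P holds. ∎

### A.4. Proof of Theorem 2

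*Necessity of P0.* We use a category argument of the kind that proves the Vitali–Hahn–Saks theorem; see Sutherland (2026) for a recent use of Baire category in testing.

Let $\mathcal M$ be the set of functions $\mu:\mathcal B\to[0,1]$, which is complete for the $L^1(\lambda)$ distance. Each $\mu$ defines a binary outcome law with value $\nu\mu$. The law of each $B_i$ is at most $\lambda$, so the data laws under $\mu$ and $\mu'$ are within total variation distance $n\|\mu-\mu'\|$. Hence $\mu\mapsto\mathbb E_\mu|T_n-\nu\mu|$ is continuous for each $n$.

Let $T_n$ be universally consistent and fix $\eta>0$. The closed sets

$$\mathcal M_N=\{\mu:\ \mathbb E_\mu|T_n-\nu\mu|\le\eta\ \text{ for all }n\ge N\}$$

cover $\mathcal M$. By Baire's theorem, the nonempty open set $\{\|\mu\|<\eta\}$ contains a closed ball of $\mathcal M$ that lies in some $\mathcal M_N$. Call its center $\mu_0$ and its radius $\delta>0$. Throughout this ball, $\mathbb E_\mu T_n\le2\eta$ for $n\ge N$.

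Fix $r$, a set $U$ with $\nu(U)>0$, and a subgroup $E$ with $Q_L(E)\le\delta$. Define two regressions:

- $\mu'$ equals $1/2$ on $U$ and $\mu_0$ elsewhere;
- $\mu''$ equals $1/2$ on $\{(a,l)\in U:l\in E\}$ and $\mu_0$ elsewhere.

Since $\|\mu''-\mu_0\|\le Q_L(E)\le\delta$, Markov's inequality gives $\nu(U)\,\mathbb P_{\mu''}\{T_n>\nu(U)/4\}\le8\eta$ for $n\ge N$.

The two regressions differ only on $U\setminus E$, where $\mu'=1/2$. The likelihood ratio of $\mu''$ to $\mu'$ is therefore at most $2^{\mathbb B_n(U\setminus E)}$. Thus, for $n\ge N$,

$$\nu(U)\,\mathbb P\{\mathbb B_n(U\setminus E)<r\}\le8\eta+2^r\,\mathbb P_{\mu'}\{T_n\le\nu(U)/4\}.$$

The regression $\mu'$ does not depend on $E$ or $n$, and its value is at least $\nu(U)/2$. The last term therefore tends to zero uniformly in $E$, which proves P0.

*Countable $\mathcal L$.* Taking $U=\{b\}$ and $E=\varnothing$ in P0 shows that $\mathbb B_n(b)\to\infty$ in probability whenever $\nu(b)>0$.

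Given $\varepsilon$, choose a finite set $\mathcal L_0$ of points of positive probability with $Q_L(\mathcal L_0)\ge1-\varepsilon$. Take $\delta<\min_{l\in\mathcal L_0}Q_L(l)$, so that every permitted $E$ is disjoint from $\mathcal L_0$. A cell containing a point $b\in\{0,1\}\times\mathcal L_0$ with $\nu(b)>0$ then contributes $o(1)$ to $D_n$. The other cells have total $\nu$-mass at most $\varepsilon$. Hence P holds.

*Condition W.* Given $\varepsilon$, take $\delta$ from P0. Suppose $\limsup_nD_n(\mathcal P,r,\delta)>\varepsilon$ for some $\mathcal P$ and $r$. Then there are $\varepsilon'>\varepsilon$, a subsequence and permitted sets $E_n$ along which the sum defining $D_n$ exceeds $\varepsilon'$. Refine the subsequence so that $\mathbb E\,\mathbb B_n(c\setminus E_n)$ converges in $[0,\infty]$ for each cell.

By W and Chebyshev's inequality, cells with an infinite limit contribute $o(1)$ to the sum. The union $U$ of the other cells therefore has $\nu(U)\ge\varepsilon'$. Along the subsequence, $\mathbb E\,\mathbb B_n(U\setminus E_n)$ is bounded by some $R$. For every $r'$, Markov's inequality then gives

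$$\nu(U)\,\mathbb P\{\mathbb B_n(U\setminus E_n)<r'\}\ge\varepsilon'(1-R/r').$$

For large $r'$ this contradicts P0. ∎

### A.5. Proof of Theorem 3

Clearly (ii) implies (iii). Section A.4 shows that (iii) implies (i).

Assume (i). For $g:\mathcal Y\to[0,1]$, M2 gives

$$\mathbb E\int|\tilde Q_Yg-Q_Yg|\,d\nu\le\sum_b\nu(b)\,\mathbb E\big[\max\{1,\mathbb B_n(b)\}^{-1/2}\big]\to0.$$

Also $\mathbb E\sum_b|\tilde\nu(b)-\nu(b)|=2\sum_b\mathbb E\{\nu(b)-\tilde\nu(b)\}_+\to0$, by Lemma S1 and dominated convergence. Lemma S2 now gives (ii).

*Upper bound.* Put $\Psi'=\Psi_h(\tilde Q_L,Q_Y)$ and $Z=\sum_b\tilde\nu(b)/\{1+\mathbb B_n(b)\}$. Almost surely $\tilde Q_L\ll Q_L$, so $\tilde\nu$ is supported on $\mathcal S$ and $\mathbb EZ\le2|\mathcal L|\tau_n$.

The estimator averages $h$ over the following experiment. Draw $\mathbf B^*$, and give position $j$ the outcome of an independently and uniformly chosen donor $i$ with $B_i=B_j^*$. Position $j$ has no donor, or repeats an earlier donor, with conditional probability at most $2m/\{1+\mathbb B_n(B_j^*)\}$. If this happens at no position, M2 shows that the donated outcomes have the correct joint law.

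Given $\mathbf B_n$, the bias of $\tilde\Psi_h$ for $\Psi'$ is therefore at most $\min\{1,2m^2Z\}$, and its square is at most $2m^2Z$. Changing $Y_i$ changes $\tilde\Psi_h$ by at most $m\tilde\nu(B_i)/\mathbb B_n(B_i)$, so the conditional variance is at most $m^2Z$. Hence

$$\mathbb E(\tilde\Psi_h-\Psi')^2\le6|\mathcal L|m^2\tau_n.$$

Since $\tau_n\ge1/(n+1)$, Lemma S1 gives $\mathbb E(\Psi'-\Psi_h)^2\le2m^2\tau_n$. The mean squared error is thus at most $2(6|\mathcal L|+2)m^2\tau_n\le16|\mathcal L|m^2\tau_n$.

*Lower bound.* Let $b$ attain the maximum in $\tau_n$. Let $\mu(b)=p$ be uniform on $[0,1]$, and let $\mu=0$ elsewhere, so that $\Psi=\nu(b)p$. The Bayes risk for estimating $p$ from $N$ Bernoulli observations is $1/\{6(N+2)\}$, which is at least $1/\{12(N+1)\}$. Since $\mathbf B_n$ is independent of $p$, the Bayes risk for $\Psi$ is at least $\nu(b)^2\tau_n/12$. ∎

### A.6. Proof of Proposition 1

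(a) Fix $\mathcal P$, $r$ and $E$ with $Q_L(E)\le\delta$, and define $U_n$ and $R$ as in Section A.3. Then $\mathbb B_n(U_n)\le R+\#\{i:L_i\in E\}$. Applying C1 to the finitely many cells gives $\mathbb E\rho_{\bar q}(U_n)\le\delta+o(1)$, uniformly in $E$.

For every $t>0$ we have $\nu(U_n)\le\nu\{\bar q<t\}+\rho_{\bar q}(U_n)/t$, because $\nu\le\lambda$. Thus

$$\limsup_nD_n(\mathcal P,r,\delta)\le\mathbb E\nu\{\bar q<t\}+\delta/t.$$

Choose $t$ small and then $\delta$ small.

(b) The sets $C\in\mathcal P$ with $Q_L(C\cap E)>Q_L(C)/2$ have total probability at most $2\delta$. For any other $C$ of positive probability, given $I_n^a$, the count $\mathbb B_n((\{a\}\times C)\setminus E)$ stochastically dominates a binomial variable with parameters $|I_n^a|$ and $Q_L(C)/2$. This variable diverges in probability, so $\limsup_nD_n(\mathcal P,r,\delta)\le2\delta$. ∎

### A.7. Proof of Proposition 2

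Since $Q_L$ is atomless, there are functions $x_1,x_2,\dots$ on $\mathcal L$ that are iid fair bits under $Q_L$. Define

$$\xi_{k,n}=\prod_{s=1}^kx_{nk+s},\qquad d_{k,n}=x_k+(1-2x_k)\,\xi_{k,n}.\tag{4}$$

The rule $d_{k,n}$ follows $x_k$, except that it is reversed on a subgroup of probability $2^{-k}$. Each sequence $(k_n)$ defines a design by $A_i=d_{k_n,n}(L_i)$.

For fixed $k$, the functions $\xi_{k,1},\xi_{k,2},\dots$ are iid. By Bessel's inequality, every bounded $f$ satisfies

$$Q_L(f\xi_{k,n})\to2^{-k}Q_Lf\quad(n\to\infty),\qquad Q_L(fx_k)\to\tfrac12Q_Lf\quad(k\to\infty).\tag{5}$$

If $k_n=k$ is constant, (5) gives $\mathbb E\,\mathbb B_n(S)/n\to\rho_{\bar q}(S)$ with $\bar q(1,\cdot)=x_k+(1-2x_k)2^{-k}$. If $k_n\to\infty$, the same holds with $\bar q=1/2$. For every sequence $(k_n)$, Hoeffding's inequality and the Borel–Cantelli lemma give $\{\mathbb B_n(S)-\mathbb E\,\mathbb B_n(S)\}/n\to0$ almost surely. Both types of design therefore satisfy C1 with the additional properties in (a).

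(b) Let $(k_n)$ take every positive integer value infinitely often. Every subsequence has a further subsequence on which $k_n$ is constant or tends to infinity. Hence $\liminf_n\mathbb E\,\mathbb B_n(S)/n>0$ when $\lambda(S)>0$, and the almost sure claim follows.

Let $U_k=\{(a,l):a\ne x_k(l)\}$. Since $\nu$ has a bounded density with respect to $\lambda$, (5) gives $\nu(U_k)\to1/2$. Whenever $k_n=k$, the subgroup $E=\{\xi_{k,n}=1\}$ satisfies $Q_L(E)=2^{-k}$ and $\mathbb B_n(U_k\setminus E)=0$. So P0 fails for $\varepsilon=1/4$, and Theorem 2 applies.

(a) Suppose $T_n$ were universally consistent under all designs of the two types. Consider the design in (b) and any subsequence. It has a further subsequence that agrees with a design of one of the two types, and $T_n\to\Psi$ in probability along that further subsequence. So $T_n$ would be universally consistent under the design in (b), a contradiction. ∎

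### A.8. Proof of Theorem 4

*Sufficiency.* For $q\in\mathcal Q$ and any cell, $\nu(c)\le\nu(c\cap\{q<t_j\})+\rho_q(c)/t_j$. For fixed $k\le K_n$, the left side of (1) is thus at most

$$\frac1j+\gamma_n+\frac1{t_j}\inf_{q\in\mathcal Q}\sum_c\big|\mathbb B_n(c)/n-\rho_q(c)\big|=\frac1j+o_{\mathbb P}(1).$$

Each fixed $k$ qualifies with probability tending to one, so $\tilde k\to\infty$ in probability.

Let $X_j=\sum_c\{\nu(c)-\mathbb B_n(c)/(nt_j)\}_+$, summed over the cells of $\mathcal P_{\tilde k}$. Then $X_j\le1$, and $X_j\le2/j+\gamma_n$ when $\tilde k\ge j$. Hence $\limsup_n\mathbb EX_j\le2/j$. For any numbers $u_c\in[0,1]$,

$$\sum_c\nu(c)u_c\le X_j+\frac1{nt_j}\sum_c\mathbb B_n(c)u_c.$$

We apply this three times. First let $u_c$ indicate the empty cells. Then let $u_c=0$ on empty cells, and on the others let it be $1/\mathbb B_n(c)$ or the cell average of $e(L_i)$. This gives

$$1-\sum_iv_i\le X_j,\qquad\sum_iv_iw_i\le X_j+\frac{2^{K_n+1}}{nt_j},\qquad\sum_iv_ie(L_i)\le X_j+\frac{\tilde Q_Le}{t_j}.$$

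Taking expectations verifies the conditions of Lemma S3.

*Necessity.* If U fails, there are $\varepsilon>0$ and $q_j\in\mathcal Q$ such that $U_j=\{q_j<1/j\}$ has $\nu(U_j)\ge\varepsilon$ for all $j$. Let $(j_n)$ take every positive integer value infinitely often. Let $\mathcal R_n$ be the partition generated by $\mathcal P_n$ and the two sets $\{l:(a,l)\in U_{j_n}\}$, $a=0,1$. Since $Q_L$ is atomless, there is a rule $d_n:\mathcal L\to\{0,1\}$ with

$$Q_L(C\cap\{d_n=a\})=\rho_{q_{j_n}}(\{a\}\times C)\qquad\text{for all }C\in\mathcal R_n\text{ and }a=0,1.$$

Set $A_i=d_n(L_i)$. For a fixed arbitrary set $C$, the two sides of the last display differ by at most $Q_L(C\triangle C')$, for any union $C'$ of members of $\mathcal P_n$. The smallest such bound tends to zero. Together with Chebyshev's inequality, this shows that the design belongs to $\mathcal D(\mathcal Q)$.

When $j_n=j$, let $E=\{l:(d_n(l),l)\in U_j\}$. Then $Q_L(E)=\rho_{q_j}(U_j)\le2/j$ and $\mathbb B_n(U_j\setminus E)=0$. So P0 fails at $\varepsilon/2$, and Theorem 2 applies. ∎

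### A.9. Proofs of Corollaries 1 and 2

*Corollary 1.* Any two threshold rules $\pi,\pi'$ are pointwise ordered. Hence $Q|\pi-\pi'|=|Q\pi-Q\pi'|$ for every law $Q$.

Let $Q_m$ be the empirical covariate law of a target cluster. Given its covariates, $G_m$ treats individual $j$ with probability $\pi_m(L_j)$, where $\pi_m$ is a threshold rule with $Q_m\pi_m=\lfloor m\kappa\rfloor/m$. Since $|\Delta|\le1$, the value of $G_m$ differs from $\Psi_0$ by at most

$$\mathbb EQ_m|\pi_m-\pi_0|=\mathbb E\Big|\frac{\lfloor m\kappa\rfloor}m-Q_m\pi_0\Big|\le\frac1m+\frac1{2\sqrt m}.$$

Likewise, replacing $\pi_0$ by $\tilde\pi_0$ moves $\tilde\nu$ in total variation by $\tilde Q_L|\tilde\pi_0-\pi_0|=|\kappa-\tilde Q_L\pi_0|$, whose mean is at most $1/(2\sqrt n)$. For a given $\tilde Q_Y$, the estimated value moves by no more than this distance. In Theorem 4 the replacement also affects $\tilde k$. But it changes the left side of (1) by $o_{\mathbb P}(1)$, uniformly in $k$ and $j$, so the proof in Section A.8 still applies. ∎

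*Corollary 2.* Let $\tilde A_j$ be the treatments assigned by the estimated regime, and let $A_j'$ be those of any regime with the same supply. The first allocation maximizes the sum of $\tilde\Delta$ over the treated. Therefore

$$\sum_j(A_j'-\tilde A_j)\Delta(L_j)\le\sum_j(A_j'-\tilde A_j)(\Delta-\tilde\Delta)(L_j)\le\sum_j|\Delta-\tilde\Delta|(L_j).$$

Divide by $m$ and average over the new cluster. The gap in value is at most $Q_L|\Delta-\tilde\Delta|$, whatever the size and supply. This bound tends to zero in mean by Lemma S3, or by the first display of Section A.5, with $g(y)=y$ and $\nu=\lambda/2$. ∎

## Appendix B. Additional remarks

### B.1. Monotonicity cannot be dropped from Theorem 1

Let $Q_L$ be uniform on $[0,1)$, let $x_s$ be the binary digits, and let $G$ treat a single individual. Let $k=k_n$ take every positive integer value infinitely often, with $4^{k_n}/n\to0$. Toss an independent fair coin $Z_C$ for each $C\in\mathcal P_k$, and let $Z_i$ be the coin of the interval containing $L_i$. Treat individual $i$ exactly when $Z_i=1$ or $\xi_{k,n}(L_i)=1$, with $\xi_{k,n}$ as in (4).

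Excluding the subgroup $\{\xi_{k,n}=1\}$ shows that $D_n(\mathcal P_k,1,2^{-k})\ge1/2$ whenever $k_n=k$. So P fails. Now consider

$$T_n=\frac1n\sum_iY_i\big\{2Z_i+(1-2Z_i)\,2^k\xi_{k,n}(L_i)\big\}.$$

Untreated individuals have weight zero, and every weight is at most $2^k$ in absolute value. Given the coins, $T_n$ has variance at most $4^k/n$ and mean

$$\Psi+\sum_C(1-2Z_C)\beta_C,\qquad\beta_C=\int_C\mu(1,l)\{2^k\xi_{k,n}(l)-1\}\,dl.$$

Each $\beta_C$ is a difference of two numbers in $[0,2^{-k}]$. The random bias therefore has second moment $\sum_C\beta_C^2\le2^{-k}$. By (5), this second moment also tends to zero as $n\to\infty$ for each fixed $k$. It thus tends to zero along the whole sequence, and $T_n$ is universally consistent.

### B.2. Individual-level exchangeability does not imply M2

Take no covariates, and let $Z,V_1,\dots,V_n$ be independent fair bits. Give individual $i$ the outcome error $V_i$ and the treatment error $V_i+Z\pmod2$. Let $Y_i$ and $A_i$ equal these errors.

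The outcome error of each individual is independent of all errors of the other individuals. The structural equations and conditional error laws are common to all individuals, and $Y_i^a=V_i$ is independent of $A_i$. The treated fraction tends to $1/2$. Conditions A1–A3, B, D and C1 of SLS therefore hold.

Nevertheless, the mean outcome among the treated is $1-Z$, whereas $\mathbb EY_i^{a=1}=1/2$. The plug-in is inconsistent, so a joint condition such as M2 is needed both in their consistency theorem and in ours. In their structural model, M2 holds if the pairs of covariate and outcome errors are iid and jointly independent of the treatment errors.
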